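# ReBant: Dimension-Free Defense against a Moving Byzantine Majority via a Reweighted Trial Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training relies on workers that may be compromised. A server holding $N$ trusted samples can screen their gradients, even when the attackers form a majority and change in every round. The guarantee of Molodtsov et al. (2025) for this setting contains an error term that comes from uniform convergence and grows with the dimension. We show that their method AutoBant can indeed have constant error in dimension $N+2$. We then remove the dimension from the bound, provided that the trial gradients are bounded and the attackers cannot read the trial set. Our method, ReBant, keeps the rate of SGD run on the honest workers alone and depends only logarithmically on the number of attackers. When messages are mini-batch gradients, the error caused by the trial set is $\widetilde{\mathcal O}(1/N)$, which is optimal in $N$ up to logarithms. With one stochastic gradient per message it is $\widetilde{\mathcal O}(N^{-2/3})$, and $\widetilde{\mathcal O}(N^{-4/5})$ if every loss is smooth.

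## 1 Introduction

Large models are trained on many devices, and the server cannot inspect what each device does. A single Byzantine device, which may send arbitrary vectors, defeats gradient averaging (Blanchard et al. 2017). When such devices may form a majority, the usual remedy is a trusted *trial set* on the server.

The trial set is consulted at every step. The iterates therefore depend on it, and the attackers can steer them toward points where it misrepresents the objective. This paper shows how to prevent that without making the trial set as large as the dimension.

**Setup.** We seek an approximately stationary point of
$$
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f_i(x,\xi),\qquad x\in\mathbb R^d .
$$
In round $t$ the server broadcasts a point, and worker $i$ returns a vector $g_i^t$. The set $\mathcal G(t)$ of honest workers is unknown and may change in every round. We only require $G(t):=|\mathcal G(t)|\ge G\ge1$. The server has index $0$. It holds $N\ge2$ independent samples from a distribution $\mathcal D_0$, with population loss $f_0$ and empirical loss $\hat f$.

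## 2 Related work

**Trial functions.** Zeno (Xie et al. 2019), FLTrust (Cao et al. 2021) and MeritFed (Tupitsa et al. 2024) score messages on trusted data. The closest result is the main non-convex theorem of Molodtsov et al. (2025). Their AutoBant moves to the minimizer of $\hat f$ over the convex hull of the points $x^t-\gamma g_i^t$. They assume
$$
\|\nabla f_i(x)-\nabla f(x)\|^2\le\delta_1+\delta_2\|\nabla f(x)\|^2\qquad\text{for all }x\text{ and }i\in\mathcal G(t)\cup\{0\}, \tag{1}
$$
with $\delta_2<1/12$. For smoothness $L$, initial gap $\Delta$ and gradient variance $\sigma^2$, their bound is
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2=\mathcal O\Big(\frac{L\Delta}{T}+\frac{\sigma\sqrt{L\Delta}}{\sqrt{GT}}+\delta_1+\zeta(N)\Big). \tag{2}
$$
Here $\zeta(N)$ bounds $\|\nabla\hat f-\nabla f_0\|^2$ uniformly on a bounded domain. It is written as $\widetilde{\mathcal O}(1/N)$, but the covering argument behind it *hides a polynomial in $d$*. Gradient descent on $\hat f$ also satisfies (2), so this bound *shows no benefit from the workers*.

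Shestakov et al. (2026) add compression and lift the restriction on $\delta_2$, for a fixed honest set and exact gradients. They assume that the trial gradient is uniformly accurate, and this error remains in their bound.

**Semi-verified learning.** Charikar et al. (2017) use a few trusted samples to select from a list of hypotheses. Similarly, if some worker is always honest, one can run a trajectory per worker and validate the end points once. This *fails when the attackers move*, because every trajectory can be corrupted. Liu et al. (2023) aggregate gradients with a clean set hidden from the attacker, under a directional noise bound. Their result is for strongly convex problems, needs *at least of order $d$ workers* to be dimension-free, and is polynomial in $n/G$.

**Moving attackers.** Without trusted data, attackers that change in every round can prevent convergence (Karimireddy et al. 2021). DynaBRO (Dorfman et al. 2024) nearly keeps the static rate, but with an *honest majority* and $\mathcal O(\sqrt T)$ rounds of identity changes.

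**Reusing a sample.** Noise protects a holdout set from adaptive queries (Dwork et al. 2015). Gribelyuk et al. (2026) showed that $\widetilde{\mathcal O}(\sqrt k/\alpha+1/\alpha^2)$ samples answer $k$ bounded scalar queries to accuracy $\alpha$. Their key point is that privacy guarantees the existence of accurate *reference weights* on the sample. Our Lemma B.1 is a vector-valued, mean-square counterpart, and we claim neither this scaling nor that idea as new. Applied directly to gradients, such noise has *norm proportional to $\sqrt d$*.

Projection can remove much of the noise (Nikolov et al. 2013), for example projection onto a subspace learned from clean public gradients (Zhou et al. 2021). In our setting, an attacker chooses almost all the available directions.

### Contributions

- **Dimension-free convergence.** We replace $\zeta(N)$ in (2) by a term with no dependence on $d$ or on a domain radius. The two terms in $T$ keep their order, including the speedup in $G$, however the attackers move.
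- **Milder similarity.** Condition (1) is needed only with $\delta_2<1/2$. If $f$ is the average of the honest losses, any $\delta_2$ is allowed for the workers.
- **Lower bounds.** AutoBant itself fails in dimension $N+2$. Without an honest majority, no method improves the order $\delta_1+1/N$.
- **Extensions.** We treat local mini-batches, partial participation and individually smooth losses.

The table lists the error caused by a finite trial set, up to logarithms and with $L,\Delta,\sigma,G$ and the gradient bound fixed.

| Method | Smoothness | Error |
|---|---|---|
| AutoBant | each loss | $\mathrm{poly}(d)/N$ |
| SGD on the trial set (Ghadimi and Lan 2013) | population loss | $N^{-1/2}$ |
| SPIDER on the trial set (Fang et al. 2018) | each loss | $N^{-2/3}$ |
| One gradient per message (Corollary 4.2) | population loss | $N^{-2/3}$ |
| One gradient per message (Theorem 5.2) | each loss | $N^{-4/5}$ |
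| Mini-batch messages (Corollary 5.1) | population loss | $N^{-1}$ |
| Lower bound (Proposition 4.5) | each loss | $N^{-1}$ |

## 3 Methodology

We divide the work between the two sources of data. The trial set gives an estimate of $\nabla f_0$ that is very noisy in norm, but accurate along any short list of directions fixed before the noise is drawn. The workers supply that list. We use the following assumptions.

**Assumption 3.1.** The function $f_0$ is $L$-smooth, and $f_0(x^0)-\inf f_0\le\Delta$.

This follows by taking expectations if $\hat f$ is $L$-smooth with expected initial gap $\Delta$, as in (2).

**Assumption 3.2.** The trial losses are differentiable, and $\|\nabla f_0(x,\xi)\|\le M$ for all $x,\xi$.

**Assumption 3.3.** The set $\mathcal G(t)$ is chosen before the samples of round $t$ are drawn. Given this choice and the past, the honest messages at the broadcast point $x$ are independent, with $\mathbb Eg_i^t=\nabla f_i(x)$ and $\mathbb E\|g_i^t-\nabla f_i(x)\|^2\le\sigma^2$.

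**Assumption 3.4.** Let $h^t(x)=\frac1{G(t)}\sum_{i\in\mathcal G(t)}\nabla f_i(x)$. There are $\delta_1,\delta_2,\rho_1\ge0$ and $\rho_2\in[0,1)$ such that, for all $x$ and $t$,
$$
\begin{aligned}
&\text{(a)}\quad \frac1{G(t)}\sum_{i\in\mathcal G(t)}\|\nabla f_i(x)-\nabla f(x)\|^2\le\delta_1+\delta_2\|\nabla f(x)\|^2,\\
&\text{(b)}\quad \|\nabla f_0(x)-\nabla f(x)\|^2+\|h^t(x)-\nabla f(x)\|^2\le\rho_1+\rho_2\|\nabla f(x)\|^2 .
\end{aligned}
$$

We write $\kappa=1-\rho_2$. Condition (1) with $\delta_2<1/2$ implies this assumption with $\rho_1=2\delta_1$ and $\rho_2=2\delta_2$. The function $f$ enters our analysis only here, so it may also be the average over a fixed honest set. In that case (b) restricts only the server's distribution.

**Assumption 3.5.** The attackers know the algorithm, all distributions, all iterates and all computations of the workers, including those of the current round. They cannot read the trial set or the server's noise. Formally, the honest sets and all messages are functions of the broadcasts so far and of a random seed $U$, which is independent of the trial set and of the server's noise.

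The bound $M$ and the secrecy of the trial set are our two additions to the assumptions listed by Molodtsov et al. Remark 4.3 describes what remains without them.

## 4 Algorithms and Convergence Analysis

### 4.1 Reusing the trial set

The server reads its data only through Algorithm 1. A query is a function $q$ from samples to $\mathbb R^d$, and the output estimates $\mathbb E_{\xi\sim\mathcal D_0}q(\xi)$. The samples are split into groups with geometrically increasing noise. A noisier group leaks less, so it is used to correct the sample weights of the preceding group.

> **Algorithm 1: Trial oracle**
>
> **Input:** $N$ samples, number of calls $K$, bound $M$ on the queries.
>
> **Parameters:** $J=\lceil\log_4N\rceil$, $s=\lfloor N/J\rfloor$, $m=\lceil s/K\rceil$, $\tau=\frac Ms\sqrt{80K\ln(3N)}$, $\tau_j=2^{j-1}\sqrt m\,\tau$.
>
> Form $J$ disjoint groups $(\xi_{j,i})_{i\le s}$ and set all weights $w_{j,i}=1$. The weights persist between calls.
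>
> **On a query $q$,** repeat steps 1 and 2 a total of $m$ times:
> 1. For all $j\le J$, set $b_j=\frac1s\sum_iw_{j,i}\,q(\xi_{j,i})$ and $a_j=b_j+\tau_jZ_j$, with fresh $Z_j\sim\mathcal N(0,I_d)$.
> 2. For all $j<J$ and $i\le s$, set $w_{j,i}\leftarrow\mathrm{clip}_{[0,2]}\big(w_{j,i}-\frac{1}{s\tau_j^2}\langle q(\xi_{j,i}),a_j-a_{j+1}\rangle\big)$.
>
> Return the average of the $m$ vectors $a_1$.

Lemma B.1 shows that the output is the true mean, plus Gaussian noise of scale $\tau$ in each coordinate, plus a remainder. Averaged over the calls, the remainder has mean square at most
$$
\zeta_0(N):=\frac{450J^3M^2}{N}.
$$

### 4.2 Main method: ReBant

ReBant fits the oracle's output by a nonnegative combination of the messages. A penalty on the trust scores $\omega_l$ stops the fit from following the noise. The method never uses the identity of a sender, so attackers gain nothing by moving.

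> **Algorithm 2: ReBant**
>
> **Input:** $x^0$, number of rounds $T$, number of steps $K\le T$.
>
> **Parameters:** $R=\lfloor T/K\rfloor$, $p=nR$, $\lambda=\tau\sqrt{6\ln(2p)}$.
>
> **For** $k=0,\dots,K-1$:
> 1. Broadcast $x^k$ for $R$ rounds and collect the messages $g_1,\dots,g_p$.
> 2. Obtain $y^k$ from Algorithm 1 on the query $\xi\mapsto\nabla f_0(x^k,\xi)$.
> 3. Compute $\omega^k\in\arg\min_{\omega\ge0}\ \frac12\big\|y^k-\sum_l\omega_lg_l\big\|^2+\lambda\sum_l\omega_l\|g_l\|$ and set $v^k=\sum_l\omega_l^kg_l$.
> 4. Set $x^{k+1}=x^k-v^k/L$.
>
> **Output:** $\hat x$, drawn uniformly from $x^0,\dots,x^{K-1}$.

Step 3 is a convex quadratic program. As in the analysis of AutoBant, we assume that the subproblem is solved exactly.

**Theorem 4.1.** *Under Assumptions 3.1–3.5, the output of Algorithm 2 satisfies*
$$
\mathbb E\|\nabla f(\hat x)\|^2\le\frac{220L\Delta}{\kappa^2K}+\frac{\sigma^2}{GR}+\frac{6\rho_1}{5\kappa}+\frac{5\lambda(\sigma+\sqrt{\delta_1})}{\kappa}+\frac{330(1+\delta_2)\lambda^2+220\,\zeta_0(N)}{\kappa^2}.
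$$

The first two terms are those of mini-batch SGD on the honest workers, and the third measures dissimilarity. The others are the price of a finite trial set, with $\lambda=\widetilde{\mathcal O}(M\sqrt K/N)$. From here on, $\mathcal O$ hides constants that depend only on $\delta_2$, and $\widetilde{\mathcal O}$ also hides powers of $\ln(2nNT)$. Neither hides any dependence on $d$.

**Corollary 4.2.** *Let Assumptions 3.1–3.3 and 3.5 hold, together with (1) for some $\delta_2<1/2$. For a suitable $K$,*
$$
\mathbb E\|\nabla f(\hat x)\|^2\le\frac{5\delta_1}{2(1-2\delta_2)}+\mathcal O\Big(\frac{L\Delta}{T}+\frac{\sigma\sqrt{L\Delta}}{\sqrt{GT}}\Big)+\widetilde{\mathcal O}\bigg(\frac{M^2+M\sqrt{L\Delta}}{N}+\Big(\frac{M\sigma\sqrt{L\Delta}}{N}\Big)^{2/3}\bigg).
$$

For $\delta_2\le1/12$ the first term is at most $3\delta_1$, the value stated for AutoBant. With exact honest gradients, the last term is $\widetilde{\mathcal O}(1/N)$.

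The corollary also shows what the workers contribute. Suppose that $\delta_1=0$ and that the server holds only as many samples as one worker uses, so $N=T$. For fixed problem parameters the bound becomes
$$
\mathcal O\big(\sigma\sqrt{L\Delta/(GT)}\big)+\widetilde{\mathcal O}(T^{-2/3}).
$$
Thus one trusted device asymptotically secures the full $G$-fold speedup against a majority that moves in every round. The proofs are in Appendix C.

**Remark 4.3.** If the trial set is public or $M$ is infinite, take $y^k=\nabla\hat f(x^k)$ and $\lambda=0$. Conditionally on the trial set, the same proof applies with $\hat f$ in place of $f_0$ and with $\tau=\zeta_0=0$. Given a uniform bound $\zeta(N)$, condition (1) yields $\rho_1=(2+\alpha)\delta_1+(1+1/\alpha)\zeta(N)$ and $\rho_2=(2+\alpha)\delta_2$ for every $\alpha>0$. This recovers the rate (2) for all $\delta_2<1/2$.

### 4.3 Lower bounds

The dimension in (2) cannot be removed by a better analysis of AutoBant.

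**Proposition 4.4.** *For every $N$ there is an instance with $d=N+2$ and $n=2d+1$ that satisfies Assumptions 3.1–3.5, with $L,M,\Delta$ bounded by absolute constants and $\sigma=\delta_1=\delta_2=0$ in (1). Every loss is $L$-smooth. On this instance, AutoBant with any $\gamma>0$ has $\mathbb E\|\nabla f(x^t)\|^2\ge0.49$ for all $t\ge1$.*

On the same instance, ReBant has error $\widetilde{\mathcal O}(1/N)$ after $N$ rounds. A standard two-point argument shows that this order is the best possible in general.

**Proposition 4.5.** *Let $G\le n/2$. For any algorithm and any number of rounds, there is an instance satisfying Assumptions 3.1–3.5 and (1), with $\sigma=\delta_2=0$ and $L$-smooth losses, on which*
$$
\mathbb E\|\nabla f(\hat x)\|^2\ge\frac1{128}\Big(\min\{\delta_1,M^2\}+\min\Big\{\frac{M^2}{N},L\Delta\Big\}\Big).
$$

Both propositions are proved in Appendix D.

## 5 Extensions

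### 5.1 Local mini-batches

Let each worker spend its $T$ stochastic gradients on $K$ messages, each an average of $\lfloor T/K\rfloor$ independent gradients, and run Algorithm 2 with $R=1$. The honest set may still change after every message.

**Corollary 5.1.** *Under the assumptions of Corollary 4.2, for a suitable $K$,*
$$
\mathbb E\|\nabla f(\hat x)\|^2\le\frac{5\delta_1}{2(1-2\delta_2)}+\mathcal O\Big(\frac{L\Delta}{T}+\frac{\sigma\sqrt{L\Delta}}{\sqrt{GT}}\Big)+\widetilde{\mathcal O}\Big(\frac{M^2+M\sqrt{GL\Delta}}{N}\Big).
$$

This is (2) with a dimension-free $\zeta(N)=\widetilde{\mathcal O}(1/N)$, at the same number of gradients per worker. By Proposition 4.5, its order in $N$ and $\delta_1$ is optimal up to logarithms. We do not know whether the coefficient $M\sqrt{GL\Delta}$ is necessary.

### 5.2 Partial participation

An absent worker can be treated as an attacker that sends zero. All our upper bounds therefore hold if at least $G$ honest workers take part in each round.

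### 5.3 Smooth losses

If every trial loss is smooth, gradient differences at nearby points are small and need less noise. We use this through the tree-based variance reduction of Arora et al. (2023).

**Theorem 5.2.** *Let Assumptions 3.1–3.3 and 3.5 hold, together with (1) for $\delta_2=0$. Suppose that every $f_0(\cdot,\xi)$ is $L$-smooth, and enlarge $M$ so that $M\ge\sigma$. With $T$ rounds and one stochastic gradient per message, the method of Appendix E achieves*
$$
\mathbb E\|\nabla f(\hat x)\|^2=\widetilde{\mathcal O}\bigg(\frac{L\Delta}{T}+\frac{\sigma\sqrt{L\Delta}}{\sqrt{GT}}+\delta_1+\frac{M^2}{N}+\Big(\frac{M^3L\Delta}{N^2}\Big)^{2/5}\bigg).
$$

Whether $\widetilde{\mathcal O}(1/N)$ is attainable with one noisy gradient per message remains open.

# Appendix

## A Notation

For messages $g_1,\dots,g_p$ and scores $\omega\ge0$, write
$$
v(\omega)=\sum_l\omega_lg_l,\qquad\Omega(\omega)=\sum_l\omega_l\|g_l\|.
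$$
Zero messages affect neither quantity and are discarded. The subproblem in Algorithm 2 then has a minimizer.

At step $k$, the *honest scores* $\bar\omega^k$ give weight $1/(RG(t))$ to each honest message of round $t$, and zero to all other messages. They appear only in the analysis. Put $\bar g^k=v(\bar\omega^k)$ and $\bar h^k=\frac1R\sum_th^t(x^k)$, where $t$ runs over the rounds of step $k$.

By Assumption 3.3, $\bar g^k-\bar h^k$ is an average of $R$ martingale differences, each with second moment at most $\sigma^2/G$. Hence
$$
\mathbb E[\bar g^k-\bar h^k\mid x^k]=0,\qquad\mathbb E\|\bar g^k-\bar h^k\|^2\le\frac{\sigma^2}{GR}. \tag{3}
$$

## B General Inequalities and Lemmas

For all vectors $a,b,c$,
$$
2\langle a,b\rangle\ge\|c\|^2-\|a-c\|^2-\|b-c\|^2, \tag{4}
$$
because the two sides differ by $\|a+b-c\|^2$. Assumption 3.1 also gives the standard bound $\|\nabla f_0(x^0)\|^2\le2L\Delta$.

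The first lemma describes the trial oracle. Besides the reference weights of Gribelyuk et al. (2026), its proof uses three known tools: Gaussian Rényi composition (Mironov 2017), exposure of one sample at a time (as in Rogers et al. 2016), and an energy estimate for least-mean-squares updates (as in Hassibi et al. 1996).

**Lemma B.1.** *Suppose that each query $q^k$ to Algorithm 1 is a function of the earlier outputs and of a seed $U$ independent of the oracle's samples and noise. Suppose also that $\|q^k(\xi)\|\le M$ always. Let $\mu^k=\mathbb E_{\xi\sim\mathcal D_0}q^k(\xi)$. Then the $k$-th output equals $\mu^k+e^k+\tau Z^k$, where $Z^k\sim\mathcal N(0,I_d)$ is independent of $U$ and the earlier outputs, and*
$$
\frac1K\sum_k\mathbb E\|e^k\|^2\le\zeta_0(N).
$$

*Proof.* Number all repetitions of steps 1 and 2 by $r=1,\dots,Q$, where $Q=Km$. Write $q^r,\mu^r,a_j^r,b_j^r$ for the corresponding quantities. Define
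$$
\varepsilon_j^2=\frac{16QM^2}{s^2\tau_j^2}=\frac{4^{1-j}}{5\ln(3N)},\qquad\eta_j=\frac1{s\tau_j^2}.
$$
The parameter choices give $\varepsilon_j^2\le1/5$, $\varepsilon_J^2\le1/N$ and $\eta_jM^2\le1$. For a random sequence $X=(X^r)$, let $\|X\|_Q^2=\frac1Q\sum_r\mathbb E\|X^r\|^2$.

Fix a group $j$ and denote its samples by $S=(\xi_1,\dots,\xi_s)$. Equip $\mathbb R^s$ with the inner product $\langle w,w'\rangle_s=\frac1s\sum_iw_iw_i'$, and let $A_rw=\frac1s\sum_iw_iq^r(\xi_i)$. The adjoint is $(A_r^*v)_i=\langle q^r(\xi_i),v\rangle$. Thus $\|A_r\|\le M$, and $\mathbb E\|A_r^*Z\|_s^2\le M^2$ for a fresh standard Gaussian vector $Z$.

*Step 1: stability.* In this step and the next, condition on $U$ and on the samples of the other groups. Let $Y$ be the list of all vectors $a_{j'}^r$, over all groups and repetitions. Its density $\pi(y\mid S)$ is a product of Gaussian conditional densities.

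For a fixed value of $Y$, all queries are fixed, and the weight of $\xi_i$ depends on no other sample. Replacing one sample of $S$ to obtain $S'$ therefore moves each $b_j^r$ by at most $4M/s$. It does not move the means of the other groups.

For Gaussian densities $\phi,\phi'$ with means $b,b'$ and covariance $\tau_j^2I$, we have $\int(\phi')^\nu\phi^{1-\nu}=\exp\big(\nu(\nu-1)\|b-b'\|^2/(2\tau_j^2)\big)$. Integrating from the last repetition to the first gives
$$
\int\pi(y\mid S')^\nu\,\pi(y\mid S)^{1-\nu}\,dy\le\exp\big(\nu(\nu-1)\varepsilon_j^2/2\big)\qquad(\nu\ge1). \tag{5}
$$

*Step 2: reference weights.* Let $\pi_i$ be the density of $Y$ given $\xi_1,\dots,\xi_i$, and set $u_i=\pi_{i-1}(Y)/\pi_i(Y)$. Then $\mathbb Eu_i=1$.

Obtain $S'$ by resampling $\xi_i$. The pair $(\pi_{i-1},\pi_i)$ is the conditional mean of $(\pi(\cdot\mid S'),\pi(\cdot\mid S))$ given $\xi_1,\dots,\xi_i$. The function $(a,b)\mapsto a^\nu b^{1-\nu}$ is jointly convex, so Jensen's inequality and (5) yield
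$$
\mathbb Eu_i^\nu\le\exp\big(\nu(\nu-1)\varepsilon_j^2/2\big). \tag{6}
$$

By Bayes' rule, the law of $\xi_i$ given $(Y,\xi_1,\dots,\xi_{i-1})$ has density $1/u_i$ with respect to $\mathcal D_0$. Since $Y$ determines $q^r$,
$$
\mathbb E[u_iq^r(\xi_i)\mid Y,\xi_1,\dots,\xi_{i-1}]=\mu^r .
$$
The vectors $u_iq^r(\xi_i)-\mu^r$ are therefore martingale differences in $i$. By (6), their second moments are at most $2M^2$. Hence $\mathbb E\|A_ru-\mu^r\|^2\le2M^2/s$.

Now let $w_i^*=\min\{u_i,2\}$. For $\nu\ge2$ we have $(u_i-2)_+^2\le4\cdot2^{-\nu}u_i^\nu$. Taking $\nu=(\ln2)/\varepsilon_j^2$ in (6) gives
$$
\mathbb E(u_i-2)_+^2\le4\exp\Big(-\frac{\ln^22}{2\varepsilon_j^2}\Big)\le\frac4{3N}\le\frac2s .
$$
Thus $\mathbb E\|A_r(u-w^*)\|^2\le2M^2/s$. Put $b_*^r=A_rw^*$. Removing the conditioning and using $|w_i^*-1|\le|u_i-1|$, we obtain
$$
\|b_*-\mu\|_Q\le\frac{3M}{\sqrt s},\qquad\mathbb E\|w^*-\mathbf 1\|_s^2\le\exp(\varepsilon_j^2)-1\le2\varepsilon_j^2. \tag{7}
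$$

*Step 3: comparison of adjacent groups.* Let $j<J$ and $\eta=\eta_j$, and let $w^r$ be the weights used in repetition $r$. Then $w^{r+1}$ is the projection onto $[0,2]^s$ of
$$
w^r-\eta A_r^*(b_j^r-b_{j+1}^r+\chi^r),
$$
where $\chi^r\sim\mathcal N(0,5\tau_j^2I)$ is independent of the samples and of the past. Since $w^*\in[0,2]^s$,
$$
\begin{aligned}
\|w^{r+1}-w^*\|_s^2\le{}&\|w^r-w^*\|_s^2-\eta\big(\|b_j^r-b_*^r\|^2+\|b_j^r-b_{j+1}^r\|^2-\|b_{j+1}^r-b_*^r\|^2\big)\\
&-2\eta\langle w^r-w^*,A_r^*\chi^r\rangle_s+\eta^2\|A_r^*(b_j^r-b_{j+1}^r+\chi^r)\|_s^2 .
\end{aligned} \tag{8}
$$
Because $\eta M^2\le1$, the last term has expectation at most $\eta\,\mathbb E\|b_j^r-b_{j+1}^r\|^2+5\eta^2\tau_j^2M^2$.

The inner product in (8) need not have mean zero, since $w^*$ depends on all of $Y$. However, $\mathbb E\langle w^r-\mathbf 1,A_r^*\chi^r\rangle_s=0$. Summed over $r$, the remaining part contributes
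$$
2\eta\,\mathbb E\Big\langle w^*-\mathbf 1,\sum_rA_r^*\chi^r\Big\rangle_s\le\mathbb E\|w^*-\mathbf 1\|_s^2+5\eta^2Q\tau_j^2M^2,
$$
by Young's inequality and the orthogonality of martingale differences. Sum (8), use $w^1=\mathbf 1$ and (7), and divide by $\eta Q$:
$$
\|b_j-b_*\|_Q^2\le\|b_{j+1}-b_*\|_Q^2+\frac{4\varepsilon_j^2}{\eta Q}+10\eta\tau_j^2M^2=\|b_{j+1}-b_*\|_Q^2+\frac{74M^2}{s}.
$$
Taking square roots and applying (7) twice gives
$$
\|b_j-\mu\|_Q\le\|b_{j+1}-\mu\|_Q+\frac{15M}{\sqrt s}.
$$

*Step 4: conclusion.* Group $J$ keeps unit weights. By (7), $\|b_J-\mu\|_Q\le3M/\sqrt s+\sqrt2M\varepsilon_J\le15M/\sqrt s$. Since $s\ge N/(2J)$, it follows that $\|b_1-\mu\|_Q^2\le225J^2M^2/s\le\zeta_0(N)$.

Let $e^k$ be the average of $b_1^r-\mu^r$ over the repetitions of call $k$. Let $Z^k$ be $m^{-1/2}$ times the sum of the vectors $Z_1$ drawn in that call. The output has the stated form, and Jensen's inequality gives the bound on $e^k$. ∎

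The second lemma removes the Gaussian noise. It adapts the slow-rate oracle inequality for penalized least squares (see Koltchinskii et al. 2011).

**Lemma B.2.** *Let $y=\mu+e+\tau Z$, where $Z\sim\mathcal N(0,I_d)$ is independent of $g_1,\dots,g_p$, and $\mu,e$ are arbitrary random vectors. Let $\omega$ minimize $\frac12\|y-v(\omega)\|^2+\lambda\Omega(\omega)$ over $\omega\ge0$, with $\lambda=\tau\sqrt{6\ln(2p)}$. There is a random vector $z$ with $\mathbb E\|z\|^2\le\tau^2$ such that, for all $\omega'\ge0$ simultaneously,*
$$
\|v(\omega)-\mu\|^2\le\|v(\omega')-\mu\|^2+\|e+z\|^2+4\lambda\Omega(\omega').
$$

*Proof.* Condition on the messages, and let $P$ be the orthogonal projection onto their span. Let $E$ be the event that $|\langle Z,g_l\rangle|>\sqrt{6\ln(2p)}\,\|g_l\|$ for some $l$. A union bound gives $\mathbb P(E)\le(2p)^{-2}$.

Set $z=\tau PZ\,\mathbb I_E$. Since $\mathbb E\|PZ\|^4\le3p^2$, the Cauchy–Schwarz inequality gives $\mathbb E\|z\|^2\le\tau^2$. Moreover,
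$$
|\langle\tau Z-z,v(\omega')\rangle|\le\lambda\Omega(\omega')\qquad\text{for every }\omega'\ge0. \tag{9}
$$
Indeed, the left side vanishes on $E$, and outside $E$ the bound follows from the definition of $E$.

Write $v=v(\omega)$ and $v'=v(\omega')$. The first-order optimality condition reads $\langle v-y,v-v'\rangle\le\lambda\Omega(\omega')-\lambda\Omega(\omega)$. Applying (9) to $\omega$ and to $\omega'$ gives
$$
\langle v-\mu-e-z,\;v-v'\rangle\le2\lambda\Omega(\omega').
$$
The claim follows from (4) with $a=v-\mu-e-z$, $b=v-v'$ and $c=v-\mu$. ∎

## C Proofs of ReBant

**Proof of Theorem 4.1.** Let $\mu^k=\nabla f_0(x^k)$ and $c^k=\nabla f(x^k)$. Both are bounded, by Assumptions 3.2 and 3.4(b).

By Assumption 3.5, the point $x^k$ and the messages of step $k$ are functions of $U$ and $y^0,\dots,y^{k-1}$. Lemma B.1 therefore applies, and $Z^k$ is independent of these messages. Hence Lemma B.2 applies too. We use it with $\omega'=\theta\bar\omega^k$, where $\theta=\kappa/96$. Together with smoothness, it gives
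$$
\begin{aligned}
2L\big(f_0(x^k)-f_0(x^{k+1})\big)&\ge\|\mu^k\|^2-\|v^k-\mu^k\|^2\\
&\ge2\theta\langle\mu^k,\bar g^k\rangle-\theta^2\|\bar g^k\|^2-4\theta\lambda\Omega(\bar\omega^k)-\|e^k+z^k\|^2 .
\end{aligned} \tag{10}
$$
We estimate these four terms in order.

By convexity and Assumption 3.4(b), $\|\mu^k-c^k\|^2+\|\bar h^k-c^k\|^2\le\rho_1+\rho_2\|c^k\|^2$. Thus (3) and (4) imply
$$
2\,\mathbb E\langle\mu^k,\bar g^k\rangle=2\,\mathbb E\langle\mu^k,\bar h^k\rangle\ge\kappa\,\mathbb E\|c^k\|^2-\rho_1 .
$$
The same assumption gives $\|\bar h^k\|^2\le4\|c^k\|^2+2\rho_1$, so
$$
\mathbb E\|\bar g^k\|^2\le8\,\mathbb E\|c^k\|^2+4\rho_1+\frac{2\sigma^2}{GR}.
$$
By Assumptions 3.3 and 3.4(a), $\mathbb E\,\Omega(\bar\omega^k)\le\sigma+\sqrt{\delta_1}+(1+\sqrt{\delta_2})\,\mathbb E\|c^k\|$. Young's inequality then gives
$$
4\theta\lambda\,\mathbb E\,\Omega(\bar\omega^k)\le4\theta\lambda(\sigma+\sqrt{\delta_1})+4\theta^2\,\mathbb E\|c^k\|^2+2(1+\delta_2)\lambda^2 .
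$$
Finally, $\frac1K\sum_k\mathbb E\|e^k+z^k\|^2\le2\zeta_0(N)+2\tau^2\le2\zeta_0(N)+\lambda^2$.

The left sides of (10) sum to at most $2L\Delta$. Summing and taking expectations, we get
$$
\begin{aligned}
\theta(\kappa-12\theta)\,\mathbb E\|\nabla f(\hat x)\|^2\le{}&\frac{2L\Delta}K+\frac{2\theta^2\sigma^2}{GR}+\theta(1+4\theta)\rho_1\\
&+4\theta\lambda(\sigma+\sqrt{\delta_1})+3(1+\delta_2)\lambda^2+2\zeta_0(N).
\end{aligned}
$$
Divide by $\theta(\kappa-12\theta)=7\theta\kappa/8\ge\kappa^2/110$ and use $1+4\theta\le25/24$. ∎

**Proof of Corollary 4.2.** Here $\rho_1=2\delta_1$ and $\kappa=1-2\delta_2$. Since $5\lambda\sqrt{\delta_1}/\kappa\le\delta_1/10+63\lambda^2/\kappa^2$, Theorem 4.1 gives
$$
\mathbb E\|\nabla f(\hat x)\|^2\le\frac{5\delta_1}{2\kappa}+\mathcal O\Big(\frac{L\Delta}K+\frac{\sigma^2}{GR}+\lambda\sigma+\lambda^2+\zeta_0(N)\Big). \tag{11}
$$
We have $R\ge T/(2K)$ and $\lambda\le\Lambda M\sqrt K/N$, where $\Lambda=2J\sqrt{480\ln(3N)\ln(2nT)}$. Take $K=\lceil K_*\rceil$ with
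$$
K_*=\min\bigg\{T,\ \frac{\sqrt{L\Delta GT}}{\sigma},\ \frac{N\sqrt{L\Delta}}{\Lambda M},\ \Big(\frac{L\Delta N}{\Lambda M\sigma}\Big)^{2/3}\bigg\}.
$$
If $K_*\ge1$, then $K_*\le K\le2K_*$. Each of the first four terms inside the parentheses in (11) is then $\mathcal O(L\Delta/K_*)$, which gives the claim.

If $K_*<1$, then $\hat x=x^0$. Assumption 3.4(b) gives $\kappa\|c^0\|^2\le\rho_1+2\langle\mu^0,c^0\rangle$. Young's inequality and $\|\mu^0\|^2\le2L\Delta$ then give $\|c^0\|^2\le6\rho_1/(5\kappa)+15L\Delta/\kappa^2$. This suffices because $L\Delta\le L\Delta/K_*$. ∎

**Proof of Corollary 5.1.** Let $B=\lfloor T/K\rfloor$. Inequality (11) holds with $R=1$ and with $\sigma/\sqrt B$ in place of $\sigma$. Since $\lambda\sigma/\sqrt B\le\sigma^2/(GB)+G\lambda^2$, its $\mathcal O$-term is
$$
\mathcal O\Big(\frac{L\Delta}K+\frac{\sigma^2K}{GT}+\frac{G\Lambda^2M^2K}{N^2}+\zeta_0(N)\Big).
$$
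Take $K_*=\min\{T,\ \sqrt{L\Delta GT}/\sigma,\ N\sqrt{L\Delta}/(\Lambda M\sqrt G)\}$ and conclude as above. ∎

## D Proofs of the lower bounds

**Proof of Proposition 4.4.** We use a packing construction in the spirit of Feldman (2016). Write $x=(z,a)\in\mathbb R^{N+1}\times\mathbb R$. A sample consists of independent uniform signs $\xi_v$, indexed by $v\in\{0,1\}^{N+1}$. Put $\varphi(z)=(1-4\|z\|^2)_+^2$ and
$$
f_0(x,\xi)=-\cos a+\sin a\sum_v\xi_v\,\varphi(z-v).
$$
The supports of the bumps have disjoint interiors. Every loss is therefore Lipschitz and smooth with absolute constants. Let all population losses equal $f_0(x)=-\cos a$, and let one honest worker send exact gradients.

We have $\hat f(x)=-\cos a+\psi(z)\sin a$ for a function $\psi$ with $|\psi|\le1$. Hence $\hat f\ge-\sqrt2$, and equality forces $\sin^2a=1/2$. With probability at least
$$
1-(1-2^{1-N})^{2^{N+1}}\ge1-\exp(-4),
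$$
some $v$ has the same sign in all $N$ samples. Then $\hat f$ attains $-\sqrt2$ at one of the points $(v,\pm\pi/4)$, whose $\ell_1$-norm is below $d$.

The $2d$ attackers choose their messages so that the points $x^t-\gamma g_i^t$ are the vertices of the $\ell_1$-ball of radius $d$. This requires no knowledge of the trial set. On the event above, every iterate with $t\ge1$ is a global minimizer of $\hat f$, so $\|\nabla f(x^t)\|^2=1/2$. Finally, $(1-\exp(-4))/2>0.49$. ∎

**Proof of Proposition 4.5.** Let $d=1$ and $x^0=0$, and define $\psi$ by $\psi'(x)=\mathrm{clip}_{[-M/2,M/2]}(Lx)$. Set
$$
\alpha=\min\Big\{\frac{M}{8\sqrt N},\sqrt{L\Delta}\Big\},\qquad\beta=\min\Big\{\sqrt{\delta_1},\frac M4\Big\}.
$$
Consider two instances, labelled $+$ and $-$. In both, $f_0(x,\xi)=\psi(x)+\xi x$, where $\xi\in\{-M/2,M/2\}$ has mean $\pm\alpha$. All workers have loss $f^\pm(x)=\psi(x)\pm(\alpha+\beta)x$. The initial gap of $f_0$ is $\alpha^2/(2L)\le\Delta$, and (1) holds because $\beta^2\le\delta_1$.

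One block of $G$ workers always reports $(f^+)'$, another always reports $(f^-)'$, and the remaining workers send zero. In each instance the corresponding block is honest. Only the trial set distinguishes the two instances.

With $u=2\alpha/M\le1/(4\sqrt N)$, the Kullback–Leibler divergence between the two laws of the trial set is
$$
Nu\ln\frac{1+u}{1-u}\le3Nu^2\le\frac3{16}.
$$
By Pinsker's inequality, the two laws of $\hat x$ are within total variation distance $1/2$. For every $x$ we have $(f^+)'(x)^2+(f^-)'(x)^2\ge2(\alpha+\beta)^2$. The two risks therefore sum to at least $(\alpha+\beta)^2$, and one of them is at least $(\alpha^2+\beta^2)/2$. ∎

## E Smooth losses

**Proof of Theorem 5.2.** Since $\|\nabla f\|^2\le2\|\nabla f_0\|^2+2\delta_1$, it suffices to bound $\nabla f_0$. Put
$$
\epsilon_*^2=\frac{L\Delta}T+\frac{\sigma\sqrt{L\Delta}}{\sqrt{GT}}+\Big(\frac{M^3L\Delta}{N^2}\Big)^{2/5}.
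$$
If $\epsilon_*^2>\min\{L\Delta/2,M^2\}$ or $N<2\log_2(2T)$, return $x^0$. The claim then follows from $\|\nabla f_0(x^0)\|^2\le\min\{2L\Delta,M^2\}$.

Otherwise, let $K=2^H$ be the largest power of two not exceeding $L\Delta/\epsilon_*^2$. Set $R=\lfloor T/K\rfloor$ and $\epsilon=\sqrt{L\Delta/K}$. Then $2\le K\le T$ and $\epsilon_*\le\epsilon\le\sqrt2\,\epsilon_*$.

*The method.* For $0<k<K$, define the level $\ell(k)$ as the exponent of the largest power of two dividing $k$, and put $\ell(0)=H$. Call $k$ an *anchor* if $k=0$ or $2^{\ell(k)}\epsilon\ge M$. Every other index has a parent $k^-=k-2^{\ell(k)}$, whose level is higher.

Each level gets its own copy of Algorithm 1, with a separate set of $\lfloor N/(H+1)\rfloor\ge2$ samples. At step $k$, collect $R$ rounds of messages and then call the oracle of level $\ell(k)$:

- If $k$ is an anchor, query $\nabla f_0(x^k,\cdot)$ and let $y^k$ be the output.
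- Otherwise, query $\nabla f_0(x^k,\cdot)-\nabla f_0(x^{k^-},\cdot)$ and let $y^k$ be the output plus $v^{k^-}$.

Compute $v^k$ as in Algorithm 2, with the penalty $\lambda_\ell$ that corresponds to this oracle's noise. Move a distance $\epsilon/L$ in the direction $-v^k$, or stay if $v^k=0$. At the end, output $x^k$ for a uniformly random index among the $K/2$ indices with the smallest $\|v^k\|$.

*Noise levels.* The number $K_\ell$ of indices at level $\ell$ satisfies $K_\ell\le K/2^\ell$. By smoothness of the losses, their queries are bounded by $M_\ell=\min\{M,2^\ell\epsilon\}$ for $\ell<H$, and by $M_H=M$. We run the oracle of level $\ell$ with the parameters $K_\ell$ and $M_\ell$. Since $K_\ell M_\ell^2\le KM\epsilon+M^2$ and $\epsilon^5\ge M^3L\Delta/N^2$,
$$
\lambda_\ell=\widetilde{\mathcal O}\Big(\frac{\sqrt{L\Delta M/\epsilon}+M}{N}\Big)=\widetilde{\mathcal O}\Big(\frac{\epsilon^2}M+\frac MN\Big). \tag{12}
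$$
Lemma B.1 applies to each oracle once the samples and noise of the other oracles are included in its seed.

*Estimation error.* Let $r_k=\|v^k-\nabla f_0(x^k)\|$. Apply Lemma B.2 with $\mu=\nabla f_0(x^k)$ and $\omega'=\bar\omega^k$, including the parent's error in $e$ when there is a parent. This gives $r_k\le\phi_k$ for anchors and $r_k\le r_{k^-}+\phi_k$ otherwise, where
$$
\phi_k=\|\bar g^k-\nabla f_0(x^k)\|+\|e^k\|+\|z^k\|+2\sqrt{\lambda_{\ell(k)}\Omega(\bar\omega^k)} .
$$
By (1) and (3),
$$
\mathbb E\|\bar g^k-\nabla f_0(x^k)\|^2\le8\delta_1+\frac{2\sigma^2}{GR}\le8\delta_1+4\epsilon^2,\qquad\mathbb E\,\Omega(\bar\omega^k)\le2M+2\sqrt{\delta_1}.
$$
Combine these bounds with (12), the two lemmas and $\epsilon\le\sqrt2M$. The average of $\mathbb E\phi_k^2$ over any one level is then $\widetilde{\mathcal O}(\epsilon^2+\delta_1+M^2/N)$.

A chain of parents has at most $H+1$ elements. An index $k'$ of level $\ell$ belongs to the chain of $k$ only if $k'\le k<k'+2^\ell$. By the Cauchy–Schwarz inequality,
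$$
\frac1K\sum_k\mathbb Er_k^2\le(H+1)\sum_{\ell=0}^H\frac{2^\ell}K\sum_{k:\,\ell(k)=\ell}\mathbb E\phi_k^2=\widetilde{\mathcal O}\Big(\epsilon^2+\delta_1+\frac{M^2}N\Big). \tag{13}
$$

*Descent.* Smoothness gives $f_0(x^{k+1})\le f_0(x^k)-\frac\epsilon L(\|v^k\|-r_k)+\frac{\epsilon^2}{2L}$. Summing over $k$ yields
$$
\frac1K\sum_k\|v^k\|\le\frac{3\epsilon}2+\frac1K\sum_kr_k .
$$
Each of the $K/2$ smallest values of $\|v^k\|$ is at most twice the average of all $K$ values. Therefore
$$
\mathbb E\|\nabla f_0(\hat x)\|^2\le8\,\mathbb E\Big(\frac{3\epsilon}2+\frac1K\sum_kr_k\Big)^2+\frac4K\sum_k\mathbb Er_k^2 .
$$
Inequality (13) and $\epsilon^2\le2\epsilon_*^2$ complete the proof. ∎
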